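# Bounds on Expected Potential Outcomes: A Geometric-Mean Law for the Sample Complexity under Average Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who needs only bounds on an expected potential outcome might hope to pay for the complexity of the bounds rather than that of the outcome. We determine how much of this saving is available. Assume ignorability, overlap, bounded outcomes, and an outcome regression on $[0,1]^d$ with known Hölder smoothness $s$. Its complexity at accuracy $\varepsilon$ is $M=\varepsilon^{-d/s}$. Given $e^D$ candidate bands, the learner must return a possibly randomized band that covers the regression for a $1-\nu$ fraction of the population. Its average width may be at most $L$ times that of the best candidate covering the regression everywhere, plus $\varepsilon$.

Fix $L>1$, $\xi>0$, and $\nu<1/2$ outside a countable set of thresholds. If $1\le D\le M^{1-\xi}$ and a large enough multiple of $M$ covariate records is available, the worst-case number of outcomes needed is
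$$\Theta\big(\varepsilon^{-2}D^{1/k}M^{1-1/k}\big).$$
Here $k$ is an even integer that we characterize, and $k\sim\log(1/\nu)/\operatorname{arccosh}L$ as $\nu\to0$. Estimating the regression costs $\varepsilon^{-2}M$. Our algorithm needs no model for the propensity score or the covariate distribution.

## 1 Introduction

Consider a physician who will prescribe a drug if the patient's risk of bleeding under treatment is below a safety threshold. The risk may be a complicated function of the medical record. To act, the physician needs only a simple upper bound on it that holds for nearly all patients and is not much looser than necessary.

Makar et al. (2020) proposed learning such bounds in place of conditional expectations. They argued that doing so saves data, with a trade-off between confidence and complexity. Their guarantees concern bands for the *realized* outcome, whose violations can be seen in the sample. Such a band must be wide enough to contain the noise, and for a binary outcome it is often all of $[0,1]$. The physician needs a bound on the *expected* outcome, and violations of that bound are never observed. It is therefore unclear whether the cost should be governed by the complexity $D$ of the bounds or the complexity $M$ of the outcome.

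We show that it is governed by a weighted geometric mean of the two, with weights set by the required confidence and tightness. Under the assumptions of Section 3, our contributions are the following.

(i) We give an algorithm that learns reliable, nearly tightest bounds from $O(\varepsilon^{-2}D^{1/k}M^{1-1/k})$ outcomes and $O(M)$ covariate records, for $D\le M$. It handles average, root-mean-square and maximum width.

(ii) For average width and $D\le M^{1-\xi}$, we prove a matching lower bound on the number of outcomes. For the other two losses it matches when $D$ is bounded. The requirement of order $M$ records is necessary up to a logarithm.

(iii) We identify $k$ through an extremal problem for polynomials. For maximum width, it is the smallest even integer with $\mathsf T_k(L)>1/\nu-1$, where $\mathsf T_k$ is the Chebyshev polynomial.

## 2 Related work

Minimax theory for conditional causal effects has mostly concerned estimation (Alaa & van der Schaar, 2018; Kennedy et al., 2024). Even in a randomized trial, estimation needs order $\varepsilon^{-2}M$ outcomes (Stone, 1982). Casacuberta & Hardt (2026) show that allocating treatment can have a better dependence on $\varepsilon$. Our saving is in $M$.

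The closest result is due to Lee & Barber (2021). For covariates nearly uniform on $M$ points, they cover the regression with intervals whose length is a constant times $M^{1/4}n^{-1/2}$ plus the error of one pilot estimate. They also show that the first term is unavoidable. This corresponds to our case $k=2$ with bounded $D$, which applies when the width may be inflated by a large constant. We determine the cost of every smaller inflation factor, and of learning the band from a class.

Bands that may miss a fraction of the covariates are studied by Cai et al. (2014), whose aim is adaptation to smoothness. Armstrong et al. (2022) obtain average coverage from estimated moments of the bias. We use the same principle and ask how many moments are needed and what they cost.

For even $k$, the exponent $1-1/k$ appears in the estimation of $L_k$ norms (Lepski et al., 1999) and in tolerant testing (Kania et al., 2025). There $k$ is part of the question, whereas here it is determined by $(\nu,L)$. Our lower bounds use the duality between moment matching and polynomial approximation from that literature (see also Wu & Yang, 2016), together with soft covering by random codes (Wyner, 1975). Our upper bound uses a leave-one-out leverage argument in the style of Forster & Warmuth (2002), and blocking in the spirit of median-of-means.

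## 3 Background

Each unit has covariates $X\in[0,1]^d$, a treatment $T\in\{0,1\}$, and potential outcomes $Y(0),Y(1)\in[-1,1]$. Fix a treatment $t$ and write $\mu(x)=\mathbb E[Y(t)\mid X=x]$.

**Assumption 1.** For known $e_0\in(0,1/2]$ and $s>0$:

1. Ignorability and consistency: $(Y(0),Y(1))\perp T\mid X$ and $Y=Y(T)$.
2. Overlap: $\Pr(T=t\mid X)\ge e_0$.
3. Smoothness: $\mu$ lies in the unit $s$-Hölder ball.

The covariate distribution and the propensity score are otherwise arbitrary and unknown. We observe $N$ i.i.d. records $(X_i,T_i)$. Each outcome $Y_i$ is revealed independently with known probability $n/N$, and $O_i$ indicates that it is revealed. The usual setting is $n=N$.

Let $\mathcal F$ be a class of at most $e^D$ bands $f=(f_l,f_u)$ with $-1\le f_l\le f_u\le1$. We assume that it includes the trivial band $[-1,1]$. A band is *valid* if $f_l(X)\le\mu(X)\le f_u(X)$ almost surely.

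A learner may return any rule $I$ that assigns a possibly random closed interval to each $x$. Its false coverage rate and width are
$$\mathrm{FCR}(I)=\Pr[\mu(X)\notin I(X)],\qquad \ell_p(I)=\big(\mathbb E|I(X)|^p\big)^{1/p},\quad p\in\{1,2\}.$$
We define $\ell_\infty(I)$ as the supremum of the interval length over all $x$. Let $\mathrm{OPT}$ be the smallest $\ell_p(f)$ among valid $f\in\mathcal F$.

**Definition 1.** Fix $p\in\{1,2,\infty\}$, $L>1$, $\nu\in(0,1/2)$ and $\varepsilon\in(0,1)$. A learner *succeeds* for $\mathcal F$ if, under every distribution satisfying Assumption 1, with probability at least $0.9$,
$$\mathrm{FCR}(I)\le\nu\qquad\text{and}\qquad \ell_p(I)\le L\cdot\mathrm{OPT}+\varepsilon .$$

Throughout, $M=\varepsilon^{-d/s}$. Constants may depend on $(s,d,e_0,p,L,\nu)$, but never on $(\varepsilon,D,n,N)$.

## 4 Sample complexity of bounds on expected potential outcomes

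### 4.1 The order of a confidence requirement

After rescaling, a valid band says that a residual $z$ lies in $[-1,1]$. We cannot observe whether $z$ falls outside an interval, but we can estimate polynomials in $z$. This suggests the following definition.

**Definition 2.** A *template of degree $j$* consists of a random interval $J=[A-B,A+B]$ with $\|B\|_p\le L$ and a polynomial $P$ of degree at most $j$, such that
$$r_J(z):=\Pr(z\notin J)\le P(z)\quad\text{for all }z\in\mathbb R.$$
Let $\nu_j$ be the infimum of $\max_{[-1,1]}P$ over these templates.

The sequence $\nu_j$ is nonincreasing and $\nu_0=1$. Nonnegative polynomials have even degree, so $\nu_{2j+1}=\nu_{2j}$.

**Proposition 1.** For even $j\ge2$,
$$\sup_{\rho>L}\frac{1-L/\rho}{1+\mathsf T_j(\rho)}\le\nu_j\le\frac1{1+\mathsf T_j(L)}.$$
For $p=\infty$, the upper bound is an equality.

From now on we assume that $\nu$ is not one of the thresholds $\nu_j$. The *order* $k$ is the even integer with
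$$\nu_k<\nu<\nu_{k-1}.$$
Since $\mathsf T_j(L)=\cosh(j\operatorname{arccosh}L)$, Proposition 1 shows that $k$ exists and that $k\sim\log(1/\nu)/\operatorname{arccosh}L$ as $\nu\to0$.

### 4.2 The geometric-mean law

**Theorem 1.** There is a constant $C$ such that, for every $\mathcal F$ with $1\le D\le M$, the algorithm of Section 5 succeeds whenever
$$n\ge C\varepsilon^{-2}D^{1/k}M^{1-1/k}\qquad\text{and}\qquad N\ge CM .$$

**Theorem 2.** Fix $\xi\in(0,1)$. There are $c,\varepsilon_0>0$, which may also depend on $\xi$, with the following property. For $\varepsilon<\varepsilon_0$, in each case below there is a class $\mathcal F$ of the stated size for which no learner succeeds.

(a) $n\le c\,\varepsilon^{-2}M^{1-1/k}$, with $|\mathcal F|=2$.

(b) $p=1$, $1\le D\le M^{1-\xi}$ and $n\le c\,\varepsilon^{-2}D^{1/k}M^{1-1/k}$, with $|\mathcal F|\le e^D$.

(c) $N\le cM/\log M$, with $|\mathcal F|=2$.

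Parts (a) and (b) hold for every $N\ge n$, even if $X$ is known to be uniform and $T$ is a fair coin.

The proofs are in the supplement. **Remarks:**

1. *Rates.* Suppose that $n=N$ and $D$ is bounded. If $s\ge d/(2k)$, the condition on $N$ follows from the condition on $n$. The smallest attainable $\varepsilon$ is then of order
$$n^{-s/(2s+d-d/k)}$$
for all three losses, against $n^{-s/(2s+d)}$ for estimation. If $s<d/(2k)$, it is $n^{-s/d}$ up to a logarithmic factor.

2. *Confidence changes the exponent.* Take $p=\infty$, $\nu=0.05$ and bounded $D$. Inflation factors $L=3.2$, $1.5$ and $1.2$ give $k=2$, $4$ and $6$. The costs are $\varepsilon^{-2}$ times $M^{1/2}$, $M^{3/4}$ and $M^{5/6}$.

3. *Infinite classes.* Replace the class by a sup-norm net at a scale proportional to $\varepsilon$, and widen each member by that scale. Theorem 1 then applies with $D$ the log covering number. For linear bounds with $q$ bounded features and coefficients, $D=O(q\log(q/\varepsilon))$.

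4. *Deterministic bands.* If $j$ is even and $\nu>2/(1+\mathsf T_j(L))$, the algorithm can use $J=[-L,L]$ and $P=(1+\mathsf T_j)/(1+\mathsf T_j(L))$. It then returns a nonrandomized band, and Theorem 1 holds with $j$ in place of $k$.

## 5 Learning certified bounds

The algorithm forms $k$ independent estimates of $\mu$ at each of about $M$ points. Their noise can be far larger than the width of the band. Because they are independent, their products still give nearly unbiased estimates of powers of the residual.

Fix a template $(J,P_0)$ of degree $k$ with $\max_{[-1,1]}P_0<\nu$. Choose $\eta>0$ so that
$$P(z)=P_0(z)+\eta(1+z^k)=\sum_{j=0}^k\alpha_jz^j$$
satisfies $v:=\max_{[-1,1]}P\le\nu-6\eta$. Put
$$\gamma=\frac{\varepsilon}{4L},\qquad c_f=\frac{f_u+f_l}2,\qquad h_f=\frac{f_u-f_l}2+\gamma.$$
Let $\phi(x)\in\mathbb R^{d_0}$ list the monomials of degree less than $s$. The parameters $M_0\asymp K\asymp M$, $G\asymp D$, $b\asymp N/M$ and $\Lambda\asymp1$ are specified in Section C.

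**Step 1: allocate.** Partition $[0,1]^d$ into $M_0$ equal cubes. Call the first $K$ records *anchors*, and split them into $G$ groups of size $K_0$. In each cube that has enough other records, give every anchor $k$ batches of $b$ non-anchor records from that cube. All batches are disjoint and are assigned in index order.

**Step 2: estimate.** For anchor $i$ and its $r$-th batch, find the weights $\omega$ of least Euclidean norm with
$$\sum_{j\in\text{batch}}\omega_j\mathbf 1\{T_j=t\}\phi(X_j)=\phi(X_i).$$
Set $\hat\mu_{ir}=(N/n)\sum_j\omega_jO_jY_j$. The anchor is *usable* if it received batches and all $k$ weight vectors exist and satisfy $\|\omega\|^2\le\Lambda/b$.

**Step 3: score.** For each band $f$ and group $g$, compute
$$\hat a_g(f)=\frac1{K_0}\sum_{\substack{i\in g\\ i\text{ usable}}}\ \sum_{j=0}^k\alpha_j\prod_{r=1}^j\frac{\hat\mu_{ir}-c_f(X_i)}{h_f(X_i)}.$$
Let $\hat R(f)=G^{-1}\sum_g\operatorname{clip}(\hat a_g(f))$, where clip is projection onto $[0,1]$. Accept $f$ if $\hat R(f)\le v+2\eta$.

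**Step 4: select.** Among the accepted bands, choose $\hat f$ with the smallest width. For $p<\infty$, compute the width on the $N$ observed covariates. If no band is accepted, choose the trivial one. Return
$$I(x)=c_{\hat f}(x)+h_{\hat f}(x)J.$$

Clipping within groups is what produces the factor $D^{1/k}$. Each group has about $M/D$ anchors and needs only constant accuracy. Averaging about $D$ bounded group scores then supports a union bound over $\mathcal F$.

## 6 Conclusion

Simple bounds on a smooth expected outcome can be learned from polynomially fewer outcomes than the regression itself. For average width, the worst-case saving is of exact order $(M/D)^{1/k}$ in the range covered by Theorems 1 and 2. It shrinks in discrete steps as the decision maker asks for more confidence.

The results assume known smoothness and compare with bands that are valid everywhere. The algorithm enumerates $\mathcal F$. We have not determined the exact dependence on $D$ for $p\in\{2,\infty\}$, the behavior at the thresholds $\nu_j$, or whether the logarithm in Theorem 2(c) is needed.

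# Supplement

## A Additional definitions and standard facts

A function is in the unit $s$-Hölder ball if its partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by one, and those of the highest order are $(s-\lceil s\rceil+1)$-Hölder with constant one. On a cube of side $h$, such a function is within $Ch^s$ of a polynomial of degree less than $s$.

**Chebyshev extrapolation** (Rivlin, 1990). Let $y_0,\dots,y_j$ be the extremal points of $\mathsf T_j$ in $[-1,1]$, and let $|y|>1$. The Lagrange weights $c_i$ satisfy $P(y)=\sum_ic_iP(y_i)$ for all $P$ of degree at most $j$, and $\sum_i|c_i|=\mathsf T_j(|y|)$. In particular, $|P(y)|\le\mathsf T_j(|y|)\max_{[-1,1]}|P|$.

**Minimax theorem** (Fan, 1953). Let $\mathcal K$ be a compact convex Hausdorff set and $\mathcal Y$ a convex set. If $F$ is convex and lower semicontinuous on $\mathcal K$ and concave on $\mathcal Y$, then $\min_{\mathcal K}\sup_{\mathcal Y}F=\sup_{\mathcal Y}\min_{\mathcal K}F$.

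We write $m_i(\pi)$ for the $i$-th moment of a measure $\pi$.

## B Proof of Proposition 1

*Upper bound.* Let
$$P=\frac{1+\mathsf T_j}{2(1+\mathsf T_j(L))}.$$
This is an even polynomial proportional to $\mathsf T_{j/2}^2$. It has $P(L)=1/2$ and $\max_{[-1,1]}P=1/(1+\mathsf T_j(L))$. Its largest zero is $z_0=\cos(\pi/j)\ge0$. The function $P_+(z)=P(z)\mathbf 1\{z\ge z_0\}$ is nondecreasing and convex.

Define a continuous distribution function by $F(z)=P_+(z)$ for $z\le L$, and $F(z)=1-P_+(2L-z)$ for $z\ge L$. Convexity gives $P_+(z)+P_+(2L-z)\ge1$, so $F\le P$.

Draw $V\sim F$ and set $J=[V-2L,V]$. The law of $V$ is symmetric about $L$ and supported in $[0,2L]$. Hence $J$ contains zero and is symmetric in law. Therefore $r_J(z)=F(|z|)\le P(z)$, and $(J,P)$ is a template for every $p$.

*Lower bound.* Take any template, and let $v=\max_{[-1,1]}P$. Chebyshev extrapolation applied to $P-v/2$ gives $P(\pm\rho)\le v(1+\mathsf T_j(\rho))/2$. If $B<\rho$, then $J$ misses at least one of $\pm\rho$. Thus
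$$v\,(1+\mathsf T_j(\rho))\ge r_J(\rho)+r_J(-\rho)\ge\Pr(B<\rho)\ge1-L/\rho .$$
When $p=\infty$ we have $\Pr(B<\rho)=1$, and we let $\rho\downarrow L$. ∎

## C Proof of Theorem 1

We first show that most anchors are usable. We then bound the relative error of each group score, and finish with a union bound.

Set $\eta'=\eta/100$, $\Lambda=2kd_0/(e_0\eta')$ and $G=\lceil3D/\eta^2\rceil$. Let $\delta\in(0,1)$ be a constant, chosen in Lemma 2, that depends only on $P$ and $\eta$. Choose the partition so that $M\le M_0=O(M)$ and the polynomial approximation error on each cube is at most $\delta\gamma/(1+\sqrt\Lambda)$. Put
$$K_0=\lceil M_0/G\rceil,\qquad K=GK_0,\qquad b=\lfloor\eta'N/(4kK)\rfloor .$$
Since $D\le M$, we have $M_0\le K=O(M)$. For large $C$, we also have $b\ge\Lambda$ and $N\ge2K$. Let $\mathcal D$ denote the collection of all $(X_i,T_i)$.

**Lemma 1.** Each anchor is unusable with probability at most $2\eta'$. Given $\mathcal D$, the estimates $\hat\mu_{ir}$ at usable anchors are independent, have bias at most $\delta\gamma$, and have variance $O(M/n)$.

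*Proof.* Let $p_Q$ be the probability of cube $Q$. Let $K_Q$ and $N_Q$ count its anchors and non-anchors. An anchor in $Q$ receives no batches only if $kbK_Q\ge N_Q+1$. We have $\mathbb E[1/(N_Q+1)]\le1/((N-K)p_Q)$, and $N_Q$ is independent of the anchors. By Markov's inequality, the probability of receiving no batches is at most
$$kb\sum_{Q:p_Q>0}p_Q\frac{1+Kp_Q}{(N-K)p_Q}\le kb\,\frac{M_0+K}{N-K}\le\eta' .$$

Now condition on the cube of every record. An anchor and one of its batches are $b+1$ i.i.d. draws from the same cube. Let $W$ be the least value of $\|\omega\|^2$, with $W=\infty$ if no weights exist.

Consider the matrix with rows $\mathbf 1\{T_j=t\}\phi(X_j)$ for these $b+1$ records. If $T_i=t$, the leverage of the anchor's row is
$$\min_{a}\{a^2+(1-a)^2W\}=\frac W{1+W},$$
read as $1$ when $W=\infty$. The leverages are exchangeable and sum to at most $d_0$. Since $W$ does not depend on $T_i$, overlap gives $\mathbb E[W/(1+W)]\le d_0/(e_0b)$. Hence
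$$\Pr(W>\Lambda/b)\le\Big(1+\frac b\Lambda\Big)\frac{d_0}{e_0b}\le\frac{\eta'}k .$$
A union bound over the $k$ batches proves the first claim.

Independence holds because the batches are disjoint. Least-norm weights vanish when $T_j\ne t$, so $\mathbb E[\hat\mu_{ir}\mid\mathcal D]=\sum_j\omega_j\mu(X_j)$. The weights reproduce polynomials and satisfy $\|\omega\|_1\le\sqrt\Lambda$, which gives the bias bound. The variance is at most $(N/n)\Lambda/b=O(M/n)$. ∎

Write $z_f=(\mu-c_f)/h_f$, and define
$$a_g(f)=\frac1{K_0}\sum_{i\in g,\ i\text{ usable}}P(z_f(X_i)).$$

**Lemma 2.** If $\delta$ is small enough and $C$ is large enough, then for every $f$ and $g$,
$$\mathbb E\big[\,|\operatorname{clip}(\hat a_g(f))-\min(1,a_g(f))|\ \big|\ \mathcal D\big]\le\eta .$$

*Proof.* Write $a=a_g(f)$, $\hat a=\hat a_g(f)$ and $y_i=1+|z_f(X_i)|$. Sums are over the usable anchors in $g$. The constants $C_1,C_2,\dots$ depend only on $P$ and $\eta$. Since $P(z)\ge\eta(1+z^k)$,
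$$\sum_iy_i^k\le C_1K_0a. \tag{1}$$

Each factor in Step 3 has conditional mean within $\delta$ of $z_f(X_i)$. Therefore
$$\big|\mathbb E[\hat a\mid\mathcal D]-a\big|\le C_2\delta K_0^{-1}\sum_iy_i^k\le C_3\delta a.$$

Each factor has conditional variance at most $\sigma^2=O(M/(n\varepsilon^2))$. Since $K_0\ge M/G$, the condition on $n$ gives $\sigma^2\le\delta^2K_0^{1/k}$ for large $C$.

Expand the products around their conditional means. Products of centered factors over distinct index sets are orthogonal. A product of $j$ centered factors has a coefficient of size $O(y_i^{k-j})$. Thus
$$\operatorname{Var}(\hat a\mid\mathcal D)\le\frac{C_4}{K_0^2}\sum_{j=1}^k\sigma^{2j}\sum_iy_i^{2(k-j)} .$$
By (1) and $y_i\ge1$,
$$\sum_iy_i^{2(k-j)}\le(\max_iy_i)^{k-j}\sum_iy_i^k\le(C_1K_0a)^{2-j/k}.$$
The powers of $K_0$ cancel, so the variance is at most $C_5\delta^2(1+a)^2$. Consequently, $\mathbb E[|\hat a-a|\mid\mathcal D]\le C_6\delta(1+a)$.

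Finally, for all real $x$ and $a\ge0$,
$$|\operatorname{clip}(x)-\min(1,a)|\le\frac{3|x-a|}{1+a}.$$
For $a\le2$ this holds because clip is 1-Lipschitz. For $a>2$ the left side vanishes unless $x<1$, and then $|x-a|\ge(1+a)/3$. Take $\delta\le\eta/(3C_6)$. ∎

*Proof of Theorem 1.* Let $R(f)=G^{-1}\sum_g\min(1,a_g(f))$. Consider four events.

1. At most $\eta K$ anchors are unusable. By Lemma 1 and Markov's inequality, this fails with probability at most $0.02$.

2. $|\hat R(f)-R(f)|\le2\eta$ for all $f$. The groups are independent given $\mathcal D$. By Lemma 2 and Hoeffding's inequality, this fails with probability at most $e^{D-2G\eta^2}<0.01$.

3. $\mathbb E\,r_J(z_f(X))\le K^{-1}\sum_{i\le K}r_J(z_f(X_i))+\eta$ for all $f$. The anchors are i.i.d. and $K\ge G$, so this also fails with probability less than $0.01$.

4. For $p<\infty$, every empirical width is within $\varepsilon/(4L)$ of its population value. With probability $0.99$ the largest difference is $O(\sqrt{D/N})$. This follows from Hoeffding's inequality for $p=1$, and from Bernstein's inequality applied to squared widths for $p=2$. It suffices because $N\ge n\ge CD/\varepsilon^2$.

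Suppose all four hold. A valid band has $|z_f(X_i)|\le1$ almost surely, so $R(f)\le v$ and it is accepted. Hence $\ell_p(\hat f)\le\mathrm{OPT}+\varepsilon/(2L)$, and
$$\ell_p(I)\le L\big(\ell_p(\hat f)+2\gamma\big)\le L\cdot\mathrm{OPT}+\varepsilon.$$

Since $r_J\le\min(1,P)$, the usable anchors contribute at most $R(f)$ to the empirical average in event 3. Therefore
$$\mathrm{FCR}(I)=\mathbb E\,r_J(z_{\hat f}(X))\le R(\hat f)+2\eta\le v+6\eta\le\nu.\qquad∎$$

## D Proof of Theorem 2

Each part uses two priors that generate nearly the same data. Under the first, a narrow valid band exists, so the learner must return a narrow band. Under the second, a narrow band misses too often.

### D.1 Residual distributions with matching moments

Say that a finitely supported law $\pi$ is *hard* if there are $L'>L$ and $\nu'>\nu$ such that $\int r_J\,d\pi\ge\nu'$ for every random interval with $\|B\|_p\le L'$.

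**Lemma 3.** There are finitely supported laws $\pi_0^*$ on $[-1,1]$ and $\pi_1^*$ on $\mathbb R$ whose first $k-1$ moments agree, and such that $\pi_1^*$ is hard.

*Proof.* Allow the center $A$ to be $\pm\infty$, in which case the interval misses every point. Let $\mathcal K_L$ be the set of laws of $(A,B)$ on $[-\infty,\infty]\times[0,\infty)$ with $\|B\|_p\le L$. It is convex and weakly compact. Each $r_J(z)$ is lower semicontinuous on it, since $\{|z-A|>B\}$ is open.

Fix $J\in\mathcal K_L$. Consider finitely supported pairs $(\pi_0,\pi_1)$ with $\pi_0$ on $[-1,1]$. Let $\Phi(u)$ be the supremum of $\int r_J\,d\pi_1$ over the pairs with $m_i(\pi_1)-m_i(\pi_0)=u_i$ for $1\le i<k$.

The function $\Phi$ is bounded and concave. By invertibility of Vandermonde matrices, zero is interior to its domain. So $\Phi$ has a supergradient $g$ at zero. Put $P_g(z)=\sum_ig_iz^i$. Applying the supergradient inequality to point masses gives
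$$r_J(z)\le\Phi(0)+P_g(z)-\max_{[-1,1]}P_g\qquad\text{for all }z.$$
The right side is a polynomial of degree at most $k-1$ whose maximum on $[-1,1]$ is $\Phi(0)$. Replacing infinite centers by zero can only decrease $r_J$, so we obtain a template. Hence $\Phi(0)\ge\nu_{k-1}>\nu$.

Now apply the minimax theorem to $\mathcal K_L$ and the convex set of pairs with matching moments. It yields one pair and some $\nu'>\nu$ with $\min_{\mathcal K_L}\int r_J\,d\pi_1^*>\nu'$. The compact sets $\{J\in\mathcal K_{L'}:\int r_J\,d\pi_1^*\le\nu'\}$ decrease to the empty set as $L'\downarrow L$. One of them is therefore empty. ∎

### D.2 A family of instances

Let $\eta>0$ be a new small constant and put $w=\varepsilon/\eta$. Fix a smooth function $0\le\psi\le1$, supported inside the unit cube, that equals one on a *plateau* of volume at least $1-\eta$. Partition $[0,1]^d$ into $M_1$ equal cubes, and let $\psi_Q$ be the rescaled copy of $\psi$ in $Q$.

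Each cube has parameters $\lambda_Q\ge1$ and $|z_Q|\le H$, where $H\ge1$ is a constant. Let $\bar\lambda$ be the average of the $\lambda_Q$. The covariate density on $Q$ is $\lambda_Q/\bar\lambda$, and $T$ is a fair coin. The outcomes take values $\pm1$. The other potential outcome has mean zero, and
$$\mu=w\sum_Qz_Q\psi_Q .$$
The Hölder norm of $\mu$ is $O(wHM_1^{s/d})$. So for small $\varepsilon$, Assumption 1 holds for a choice of $M_1\asymp M$.

We give the learner a Poisson process of records with covariate intensity $200N\lambda_Q$ on $Q$. It contains at least $N$ records with probability at least $0.99$. Running a successful learner on $N$ of them, chosen at random, meets both requirements with probability at least $0.89$. Given the parameters, the cubes are now independent.

Within one cube, take as reference the law with $\lambda=\lambda_*$ and $z=0$. Write $u=\lambda z$ and $\theta=(\lambda,u)$, and let $\mathcal L_\theta$ be the likelihood ratio. The ratio of intensities is $(\lambda+wu\psi_Q(X)\,O\,Y\mathbf 1\{T=t\})/\lambda_*$. The exponential formula for Poisson processes gives
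$$\mathbb E_{\rm ref}[\mathcal L_\theta\mathcal L_{\theta'}]=\exp\Big\{\frac{200N}{M_1\lambda_*}(\lambda-\lambda_*)(\lambda'-\lambda_*)+\frac{\kappa}{\lambda_*}uu'\Big\},\qquad\kappa=\frac{100nw^2\int\psi^2}{M_1}.$$

For a prior $\Pi$, let $\mathcal L_\Pi=\int\mathcal L_\theta\,d\Pi$. Suppose that $\Pi$ and $\Pi'$ agree on all polynomials in $(\lambda,u)$ of degree less than $j$. Suppose also that the exponent above is at most $\beta$ in absolute value on their supports. Expanding the exponential gives
$$\mathbb E_{\rm ref}(\mathcal L_\Pi-\mathcal L_{\Pi'})^2\le4\sum_{i\ge j}\beta^i/i! . \tag{2}$$

**Lemma 4.** Let $\pi$ be hard. Let $\eta$ be small enough in terms of $(L,L',\nu,\nu')$, and let $M_1\ge100/\eta^2$. No learner succeeds for $\mathcal F$ if there are two priors with the following properties.

1. Under the null prior, with probability at least $0.95$, both $\bar\lambda\le1+60\eta$ and $\mathrm{OPT}\le2w(1+60\eta)$.
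2. Under the alternative prior, the cubes are i.i.d. and $\mathbb E\lambda_Q\le1+\eta$. The expected total variation distance between $\pi$ and the posterior of $z_Q$ is at most $4\eta$.
3. The two laws of the data are within $0.1$ in total variation.

*Proof.* Suppose a learner succeeds. Let $E$ be the event that its output has width at most $2w(1-\eta)L'$ when $X$ is uniform. This event depends only on the output. The covariate density is at least $1/\bar\lambda$. So under the null, with probability at least $0.84$, that width is at most
$$(1+60\eta)\{2wL(1+60\eta)+\eta w\}\le2w(1-\eta)L'.$$
Thus $E$ has probability at least $0.74$ under the alternative.

Let $X'$ be uniform on the union of the plateaus, and put $V_Q(z)=\Pr(wz\notin I(X')\mid X'\in Q)$. On $E$, the random interval $I(X')/w$ has $\|B\|_p\le L'$. Hardness gives
$$M_1^{-1}\sum_Q\int V_Q\,d\pi\ge\nu' .$$

Under the alternative, the $z_Q$ are independent given the data and the learner's randomness. Each of the following holds with probability at least $0.99$:

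- The posteriors are within $400\eta$ of $\pi$ on average over $Q$, by Markov's inequality.
- $M_1^{-1}\sum_QV_Q(z_Q)$ is within $\eta$ of its conditional mean, by Chebyshev's inequality.
- $\bar\lambda\le1+100\eta$, by Markov's inequality.

So with probability at least $0.71$,
$$\mathrm{FCR}(I)\ge\frac{(1-\eta)(\nu'-401\eta)}{1+100\eta}>\nu,$$
a contradiction. ∎

### D.3 Proof of part (a)

In parts (a) and (b), $\lambda\equiv\lambda_*=1$ and $\beta=\kappa H^2$. In both parts $\beta\to0$ as $\varepsilon\to0$. Every cube law is within $\frac12\sqrt{e^\beta-1}$ of the reference law in total variation. Hence the expected distance between the posterior and the prior of $z_Q$ is at most $\sqrt{e^\beta-1}\le\eta$. Condition 2 of Lemma 4 therefore holds for any i.i.d. alternative whose marginal is within $3\eta$ of $\pi_1^*$.

Let $q=\lceil4k/\xi\rceil$, and let $U$ be uniform on $\{i/q:|i|\le q\}$. Put
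$$\pi_i=(1-\eta)\pi_i^*+\eta U,\qquad i=0,1.$$
The first $k-1$ moments still agree. The atom at zero gives $\mathcal L_{\pi_0}\ge\eta/(2q+1)$. Take $H$ large enough that $[-H,H]$ contains both supports.

Let $\mathcal F$ consist of $[-w,w]$ and $[-1,1]$. Draw the $z_Q$ i.i.d. from $\pi_0$ under the null and from $\pi_1$ under the alternative. Conditions 1 and 2 hold.

By (2), the $\chi^2$ divergence in one cube is $O(\kappa^k)$. Over all cubes it is at most $\exp(O(M_1\kappa^k))-1$. Since $M_1\kappa^k=O(c^k)$, condition 3 holds for small $c$. ∎

### D.4 Proof of part (b)

The learner may now have enough data to estimate population moments of degree well above $k$. We make these moments uninformative. The valid band is wide on a small set of cubes that the learner cannot locate, and rare large residuals on that set mask the higher moments.

*Step 1: the residual laws.* Let $U_H$ be $U$ dilated by $H$. For $u\in\mathbb R^q$, a Vandermonde system gives a signed measure $S_H(u)$ on the support of $U_H$ with total mass zero and moments $u_1,\dots,u_q$. By scaling, its total variation norm satisfies
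$$\|S_H(u)\|\le C_q\max_i|u_i|H^{-i}. \tag{3}$$

Put $\tau=c_1H^{2-k}$ and $\varphi=\eta/H$. Let $u_i=-\tau(H^i-1)m_i(U)$ for $i<k$, and $u_i=0$ otherwise. The odd moments of $U$ vanish and $k$ is even, so $|u_i|\le c_1$. Choose $c_1$, independently of $H$, so small that
$$-\tau U+S_1(u)\ge-\eta U.$$
Then
$$\pi_{\rm wide}=\pi_0+\tau(U_H-U)+S_1(u)$$
is a probability measure on $[-H,H]$. Its first $k-1$ moments are those of $\pi_0$. Let $\bar\pi=(1-\varphi)\pi_0+\varphi\pi_{\rm wide}$.

Next, let $u'_i=m_i(\pi_0)-m_i(\pi_1)$ for $i\le q$. These numbers vanish for $i<k$ and do not depend on $H$. By (3), $\|S_H(u')\|=O(H^{-k})$. Define
$$\pi_{\rm alt}=\big[\pi_1+\varphi(-\tau U+S_1(u))\big]+\big[\varphi\tau U_H+S_H(u')\big].$$
The first bracket is nonnegative because $\pi_1\ge\eta U$. The second is nonnegative for large $H$, because $\varphi\tau=c_1\eta H^{1-k}$ dominates $H^{-k}$.

Thus $\pi_{\rm alt}$ is a probability measure. Since $\pi_{\rm alt}-\bar\pi=\pi_1-\pi_0+S_H(u')$, its first $q$ moments are those of $\bar\pi$. For large $H$ it is within $3\eta$ of $\pi_1^*$. Fix such a constant $H$.

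The alternative draws the $z_Q$ i.i.d. from $\pi_{\rm alt}$, so condition 2 holds. We have
$$\kappa=O\big(c\,(D/M)^{1/k}\big)=O(M^{-\xi/k}).$$
By (2), the data laws under i.i.d. draws from $\pi_{\rm alt}$ and from $\bar\pi$ differ in total variation by
$$O\big(M_1\kappa^{(q+1)/2}\big)=o(1). \tag{4}$$

*Step 2: the class.* Let $\mathcal F$ contain the trivial band and $R=\lfloor e^D\rfloor-1\ge e^D/3$ independent random bands. Each random band marks every cube independently with probability $\varphi$. It equals $[-wH,wH]$ on marked cubes and $[-w,w]$ on the others.

The null prior picks one of these $R$ bands uniformly. It then draws the $z_Q$ independently, from $\pi_{\rm wide}$ on marked cubes and from $\pi_0$ elsewhere. The chosen band is valid.

Compare the null data law with the law under i.i.d. draws from $\bar\pi$. Their density ratio is an average of $R$ terms. For fixed data, these terms are independent with mean one over the choice of $\mathcal F$. The expected $\chi^2$ divergence is therefore
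$$\frac{(1+\zeta)^{M_1}-1}{R},\qquad\text{where}\quad\zeta=\varphi(1-\varphi)\,\mathbb E_{\rm ref}\frac{(\mathcal L_{\pi_{\rm wide}}-\mathcal L_{\pi_0})^2}{\mathcal L_{\bar\pi}}.$$
By (2) and the atom at zero, $\zeta=O(\kappa^k)$. Hence $M_1\zeta\le c'D$, where $c'\to0$ as $c\to0$. For $c'\le1$, convexity gives $e^{c'D}-1\le c'e^D$, so the expected divergence is at most $3c'$.

A random band has average width $2w(1+\Delta)$, where $\Delta\ge0$ and $\mathbb E\Delta\le\varphi H=\eta$. By Markov's inequality, there is a realization of $\mathcal F$ whose divergence is at most $9c'$ and whose average of $\Delta$ over the $R$ bands is at most $3\eta$. Fix it.

At least $95\%$ of its $R$ bands have $\Delta\le60\eta$, which gives condition 1. The divergence bound and (4) give condition 3 for small $c$ and $\varepsilon$. Lemma 4 completes the proof. ∎

### D.5 Proof of part (c)

Here a few cubes of high covariate density mask the moments. Let $\pi$ be uniform on $\{\pm\rho\}$. A random interval with $\|B\|_p\le2L$ misses a draw from $\pi$ with probability at least $(1-2L/\rho)/2$. Since $\nu<1/2$, the law $\pi$ is hard for a large constant $\rho$. Take $H=\rho$ and $\mathcal F=\{[-w,w],[-1,1]\}$.

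Let $q=\lceil4\log M_1\rceil$ and $\Gamma=24\rho^2/\eta$. Chebyshev extrapolation from $[\Gamma,\Gamma(1+q^2)]$ to zero gives nodes $y_j$ and weights $c_j$, exact for polynomials of degree at most $q$, with
$$\sum_j|c_j|=\mathsf T_q(1+2/q^2)\le\cosh2<4 .$$
Put $(\lambda_j,u_j)=(1+2y_j,\rho+y_j)$, so that $y_j\le u_j\le\lambda_j\le3y_j$. On the $(\lambda,u)$ plane, define the signed measures
$$\sigma(\lambda,u)=\tfrac12\delta_{(\lambda,u)}+\tfrac12\delta_{(\lambda,-u)}-\delta_{(\lambda,0)},\qquad\Omega=\sum_jc_j\frac{\rho^2}{u_j^2}\,\sigma(\lambda_j,u_j).$$

Let $P$ be a bivariate polynomial of degree at most $q$. Then $u^{-2}\int P\,d\sigma(\lambda,u)$ is also a polynomial of degree at most $q$. Extrapolating it along the line $(1+2y,\rho+y)$ shows that $\int P\,d\Omega=\int P\,d\sigma(1,\rho)$. Moreover,
$$\int\lambda\,d|\Omega|\le2\rho^2\sum_j|c_j|\frac{\lambda_j}{u_j^2}\le\frac{24\rho^2}\Gamma=\eta .$$

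Write $\Omega=\Omega_+-\Omega_-$. The measures
$$\delta_{(1,0)}+\Omega_+\qquad\text{and}\qquad\tfrac12\delta_{(1,\rho)}+\tfrac12\delta_{(1,-\rho)}+\Omega_-$$
have the same mass and the same moments through degree $q$. Normalize them, and use them as i.i.d. null and alternative priors, respectively. Both have $\mathbb E\lambda\le1+\eta$. The null has $|z|\le1$, so condition 1 holds by Markov's inequality.

Under the alternative, a cube contains a record with probability $O(N/M_1)=o(1)$. The likelihood of an empty cube is largest at $\lambda=1$ and does not depend on $z$. Its posterior therefore puts mass at least $1-\eta$ on $(1,\pm\rho)$, split equally. This gives condition 2.

Finally, take $\lambda_*=\max_j\lambda_j=O(q^2)$. Since $n\le N$ and $w\le1$, inequality (2) applies with $\beta=300N\lambda_*/M_1$. If $N\le cM/\log M$ and $c$ is small, then $\beta\le q/e^2$, and
$$\sum_{i>q}\beta^i/i!\le\sum_{i>q}e^{-i}\le e^{-q}.$$
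The total variation distance over all cubes is at most $M_1e^{-q/2}\le1/M_1$. This gives condition 3, and Lemma 4 completes the proof. ∎
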